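# A Short Proof of the Teaching Cost Bound for Black-Box Markov Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

A teacher who does not know a learner's dynamics can still steer it to a target by planning optimistically. For linear Markov learners, the known bound on the cost of doing so rests on a regret analysis from reinforcement learning. In this paper, we give a short, self-contained proof for the same algorithm. We bound the cost of one epoch between policy updates using the inequality $\det(I+M)\ge 1+\operatorname{tr}M$, and multiply by the number of epochs. Hoeffding's lemma and Ville's inequality are the only probabilistic results we quote. We obtain the original bound, with all its logarithmic factors, when costs are measured in units of the teacher's upper bound on the optimal cost. In other standard units, one logarithm needs an extra factor in its argument, and a two-state example shows that the bound is false without a correction.

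## 1 Introduction

Machine teaching asks how cheaply a teacher can bring a learner to a target knowledge state. *Iterative Machine Teaching for Black-Box Markov Learners* (IMT, 2023) studies this question when the learner's transitions depend linearly on an unknown parameter in $\mathbb R^d$. The teacher starts from an estimate of accuracy $\delta_0$ and refines it while teaching. The main result there, Theorem 1, states that with probability at least $1-2\delta$ the teaching cost is $\mathcal O(\mathsf B(\delta_0))$, where

$$
\mathsf B(\varepsilon)=\left(1+d\sqrt{\log\Big(1+\frac{C_\star d\,\varepsilon}{\delta c_{\min}}\Big)}\right)\cdot\log^{1.5}\Big(\frac{C_\star d}{c_{\min}\delta}\Big)\cdot\frac{C_\star^2d}{c_{\min}}. \tag{1}
$$

Here $C_\star$ is the largest optimal expected cost over initial states, and $c_{\min}$ is a lower bound on the cost of an instruction.

The existing proof passes through a regret bound of order $\sqrt T$ for a run of $T$ rounds. This detour can be avoided. The algorithm replans as soon as a certain determinant doubles, which bounds the sum of its *squared* prediction errors before each replanning. Since every instruction costs at least $c_{\min}$, squared errors are all that we need to control. Table 1 lists what this removes.

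| Task | IMT (2023) | This work |
|---|---|---|
| Confidence sets | Quoted self-normalized bound, truncated copy of the regression, induction and union bound over epochs | A stopped supermartingale, averaged over a Gaussian |
| Transition noise | Quoted anytime Azuma bound | The same supermartingale, with a constant coefficient |
| Prediction errors | Comparison of old and current covariance norms, Cauchy–Schwarz over time, elliptical potential lemma | $\det(I+M)\ge1+\operatorname{tr}M$ within one epoch |
| Termination | Quadratic inequality, case split, lemma inverting $T\le k\log^2(aT)$ | Evaluation at one fixed horizon |

Table 1: The ingredients of the two proofs.

**Our contributions.**

- We prove the teaching cost bound from three short lemmas, all proved here, including the validity of the confidence sets.
- We identify the role of the unit of cost, which the original statement leaves open. In units of the teacher's bound $C\ge C_\star$, the cost is $\mathcal O(\mathsf B(\delta_0))$ for every learner covered by the theorem. In any unit with $c_{\min}\le1\le C$, it is $\mathcal O(\mathsf B(C\delta_0))$.
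- We show by an example that $C\delta_0$ cannot be replaced by $\delta_0$ in the second statement.

## 2 Related Work

**Stochastic shortest paths.** The algorithm of IMT (2023) adapts LEVIS (Min et al., 2022) to a teacher with an initial estimate, and these two analyses are the closest to ours. We keep their optimism argument for extended value iteration (Jaksch et al., 2010), their telescoping of value functions, and their count of epochs. As Vial et al. (2022) advise, we work with a finite number of rounds until termination is proved. Chen et al. (2022) simplify the analysis of a finite-horizon reduction, and Di et al. (2023) obtain sharper rates with variance-aware confidence sets. Both concern different algorithms.

**Linear bandits.** Determinant doubling is due to Abbasi-Yadkori et al. (2011). Its usual analysis combines their elliptical potential lemma with their norm comparison lemma, for which Zhou (2026) records a short proof. We use neither. The inequality that replaces them is classical, and Lee et al. (2023) use it to prove an elliptical potential lemma for block updates. Paying for errors through their squares is the idea behind gap-dependent regret bounds (Dani et al., 2008). Here $c_{\min}$ plays the part of the gap.

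**Martingale mixtures.** Our confidence calculation is the method of mixtures, as used by Abbasi-Yadkori et al. (2011), with the Gaussian centered at a prior guess as in Flynn et al. (2023). It is not new, and we include it to make the proof complete.

## 3 Problem Formulation

**Notations.** Let $\mathcal H$ be the set of knowledge states, $\mathcal X$ the set of instructions, and $h^\star$ the target. We write $\|v\|_\Sigma^2=v^\top\Sigma v$, and $\log$ is the natural logarithm. Rounds are numbered from $1$. As in IMT (2023), the minima in the algorithm are taken to be attained.

In round $t$ the teacher observes $h_t$, chooses $x_t$, and pays the known cost $c_t=c(h_t,x_t)$. The learner then moves to $h_{t+1}\sim\mathbb P(\cdot\mid h_t,x_t)$. The target is absorbing and free, and $c\ge c_{\min}>0$ at all other states. There is no discounting, so these are the *non-epiphany* learners of IMT (2023).

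Assume $h_1\ne h^\star$, and let $T\le\infty$ be the number of rounds played before the target is reached. Put $S_n=\sum_{t\le n}c_t$. The teaching cost is $S_T$.

## 4 Preliminaries and Background

**Assumption 1 (Teachable linear learner).** *There are a known feature map $\phi$ and an unknown $\theta^\ell\in\mathbb R^d$ with $\mathbb P(h'\mid h,x)=\langle\phi(h'\mid h,x),\theta^\ell\rangle$. Some stationary policy reaches $h^\star$ in finite expected time from every state. For $V:\mathcal H\to[0,C]$, the vector $\phi_V(h,x)=\sum_{h'}\phi(h'\mid h,x)V(h')$ has Euclidean norm at most $C\sqrt d$.*

**Assumption 2 (Initial estimate).** *The teacher knows $\theta_0$ with $\|\theta^\ell-\theta_0\|_2\le\delta_0\sqrt d$, where $0<\delta_0\le1$.*

Let $V^\star$ be the cost-to-go of the optimal policy $\pi^\star$, and let $C_\star=\sup_hV^\star(h)\ge c_{\min}$. Conditioning on the first step gives

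$$
V^\star(h)=c(h,\pi^\star(h))+\langle\theta^\ell,\phi_{V^\star}(h,\pi^\star(h))\rangle. \tag{2}
$$

The teacher knows a number $C\ge C_\star$. We write $\mathcal B$ for the set of $\theta$ such that $\langle\phi(\cdot\mid h,x),\theta\rangle$ is a probability distribution for all $(h,x)$.

## 5 Teaching Black-box Markov Learners: Algorithm and Analysis

We first recall the algorithm and then state the guarantees. Their proofs are in the appendix.

### 5.1 The Algorithm

**Parameter learning.** Set $\lambda=1/\delta_0^2\ge1$. If $V$ is the value function in use in round $t$, put $\phi_t=\phi_V(h_t,x_t)$ and $y_t=V(h_{t+1})$. Define

$$
\Sigma_n=\lambda I+\sum_{t\le n}\phi_t\phi_t^\top,\qquad
\hat\theta_n=\Sigma_n^{-1}\Big(\lambda\theta_0+\sum_{t\le n}y_t\phi_t\Big).
$$

The set $\mathcal C_0$ is the ball around $\theta_0$ given by Assumption 2. For $n\ge1$,

$$
\mathcal C_n=\{\theta:\|\theta-\hat\theta_n\|_{\Sigma_n}\le\beta_n\},\qquad
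\beta_n=C\sqrt{d\log\frac{4n^2(1+nC^2/\lambda)}{\delta}}+1 .
$$

**Planning.** Extended value iteration, $\mathrm{EVI}(\mathcal C,\xi)$, starts from $U=0$ and computes

$$
Q(h,x)=c(h,x)+(1-\xi)\min_{\theta\in\mathcal C\cap\mathcal B}\langle\theta,\phi_U(h,x)\rangle,\qquad V(h)=\min_xQ(h,x). \tag{3}
$$

It returns $(Q,V)$ if $\|V-U\|_\infty<\xi$, and otherwise repeats with $U\leftarrow V$. If $\mathcal C\cap\mathcal B$ is empty, it returns zero.

**Algorithm 1.** Start with $s=0$, and repeat the following *epoch*, stopping as soon as the learner reaches $h^\star$.

1. Compute $(Q,V)=\mathrm{EVI}(\mathcal C_s,\xi)$ with $\xi=1/(\lambda\max\{s,1\})$.
2. In rounds $t=s+1,s+2,\dots$, give $x_t\in\arg\min_xQ(h_t,x)$.
3. After the first round $t$ with $\det\Sigma_t\ge2\det\Sigma_s$ or $t\ge2s+\lambda$, end the epoch and set $s\leftarrow t$.

This is Algorithm 1 of IMT (2023), with its first line read as the proofs there use it. That line has two misprints.

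- It prints the radius of $\mathcal C_0$ as $\delta_0$, while the proof needs $\theta^\ell\in\mathcal C_0$. Our argument works for any radius at most $\delta_0\sqrt d$ with this property. It therefore also covers radius $\delta_0$ when $\|\theta^\ell-\theta_0\|_2\le\delta_0$.
- It prints the first discount factor as $1/\lambda$, while the proof uses $1-1/\lambda$. With discount $1/\lambda$, the teacher could repeat a cheap, useless instruction for $\Omega(\lambda)$ rounds, although (1) stays bounded as $\lambda\to\infty$.

### 5.2 Theoretical Analysis

Fix $0<\delta<1/2$, since otherwise the guarantees are vacuous. Let $\eta_t=y_t-\langle\theta^\ell,\phi_t\rangle$ be the noise in round $t$. One lemma contains all the probability that we need.

**Lemma 1.** *Suppose that Assumptions 1 and 2 hold and $C\ge\max\{C_\star,1\}$. With probability at least $1-2\delta$, for every integer $1\le n\le T$,*

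$$
\theta^\ell\in\mathcal C_n\qquad\text{and}\qquad\sum_{t\le n}\eta_t\le\frac{c_{\min}n}{4}+\frac{\beta_n^2}{2c_{\min}}. \tag{4}
$$

On this event, each epoch among the first $n$ rounds contributes $\mathcal O(\beta_n^2/c_{\min})$ to our bound on the cost, and there are $\mathcal O(1+d\log(1+nC^2\delta_0^2))$ epochs. The product of these two quantities gives the theorem.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, $C_\star\le C=\mathcal O(C_\star)$ and $\lambda=1/\delta_0^2$. With probability at least $1-2\delta$, Algorithm 1 brings the learner to $h^\star$ at total cost*

*(a) $\mathcal O(\mathsf B(\delta_0))$, if it measures costs in units of $C$, that is, if it is run on $c/C$ with $1$ in place of $C$;*

*(b) $\mathcal O(\mathsf B(C\delta_0))$, if it measures costs in any unit for which $c_{\min}\le1\le C$.*

Part (a) is the bound of IMT (2023), expressed in the original costs, and it places no restriction on their size. Part (b) includes the normalization of Min et al. (2022). It is also what the original calculation yields: the factor $C$ is lost in its last step, when the bound on $T$ is substituted into $\log(1+TC^2\delta_0^2)$.

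The two bounds can differ only for intermediate values of $\delta_0$. Write $R=Cd/(\delta c_{\min})$. If $\delta_0\ge R^{-1/2}$, both inner logarithms are of order $\log R$. If $\delta_0\le1/(d^2CR)$, the first factor of both bounds is at most $2$. They also have the same order for all $\delta_0$ when $C=\mathcal O(1)$.

## 6 A Case Study

We now show that the bound $\mathcal O(\mathsf B(\delta_0))$ does not hold in every unit. The proof of Theorem 1 does not depend on this section.

**Proposition 1.** *Let $\delta=1/8$. For every large $d$ there is an instance of Theorem 1(b) on which, with probability at least $1/2$, the cost is $\Omega(d/\log^{1.5}d)\cdot\mathsf B(\delta_0)$.*

*Proof:* Take two states $h,h^\star$ and instructions $1,\dots,d$, each costing $1$ at $h$. Put $C=d^6$, $\lambda=C^3/16$ and $\theta^\ell=\theta_0=e_1$, where $e_i$ are the coordinate vectors. Let

$$
\phi(h^\star\mid h,1)=e_1/C,\qquad\phi(h^\star\mid h,i)=e_i\ \ (i\ge2),\qquad\phi(h\mid h,x)=e_1-\phi(h^\star\mid h,x),
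$$

with $\phi(h^\star\mid h^\star,x)=e_1$ and $\phi(h\mid h^\star,x)=0$. Only instruction $1$ can reach the target, so $C_\star=C$. Both assumptions hold, since $\|\phi_V\|_2\le\sqrt2\,C$ for $V$ with values in $[0,C]$. Also $C_\star d\delta_0/\delta=32/d^2$, so $\mathsf B(\delta_0)=\mathcal O(C^2d\log^{1.5}d)$.

The first sweep of EVI changes the value at $h$ by $1$, so there is a second sweep. Hence the teacher chooses an instruction of largest optimistic success probability. For instruction $1$ this probability is $1/C$ under every $\theta\in\mathcal B$.

**The first epoch.** Since $\delta_0\sqrt d<1/C$, the teacher uses instruction $1$. The EVI iterates at $h$ are $(1-q^j)/(1-q)$ with $q=(1-1/\lambda)(1-1/C)$, and they stop when $q^{j-1}<1/\lambda$. Thus $V(h)=(1-o(1))C$ and $C/2\le\|\phi_t\|_2\le C$. The determinant doubles within $\lceil4\lambda/C^2\rceil\le C/2$ rounds. With probability at least $1/2$, the learner is therefore still at $h$ when the epoch ends. Assume this happens. Then $0\le\eta_t\le1$ throughout the epoch.

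**Later epochs.** The other instructions produce no noise. Until instruction $1$ is used again,

$$
\|\hat\theta_n-\theta^\ell\|_{\Sigma_n}=\Big\|\sum_{t\le n}\eta_t\phi_t\Big\|_{\Sigma_n^{-1}}\le\frac{C^2}{2\sqrt\lambda}=2\sqrt C .
$$

So $\theta^\ell\in\mathcal C_n$, and the value functions stay in $[0,C]$ by Lemma 2 in the appendix. Suppose that, at such an update time $n$, some $i\ge2$ has been used at most $dC^2/16$ times. Then $\theta'=e_1+(2/C)e_i\in\mathcal B$ satisfies

$$
\|\theta'-\hat\theta_n\|_{\Sigma_n}\le\frac2C\sqrt{\lambda+\frac{dC^4}{16}}+2\sqrt C\le C\sqrt d\le\beta_n .
$$

Instruction $i$ thus has optimistic success probability at least $2/C$, and instruction $1$ is not used in the next epoch. Hence the target cannot be reached until every $i\ge2$ has been used more than $dC^2/16$ times. The cost is at least $d(d-1)C^2/16$. $\square$

## 7 Conclusion

The cost of teaching a linear black-box Markov learner can be bounded one epoch at a time, because the rule that ends an epoch also limits the errors made within it. This gives a short proof of the main guarantee of IMT (2023) and shows how that guarantee depends on the unit of cost. We have not revisited the companion results for discounted or misspecified learners.

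## A Appendix

Section B proves Lemma 1, Section C proves Theorem 1, and Section D states the two classical facts that we quote.

Write $D_n=\det(\Sigma_n/\lambda)$. As long as the value functions lie in $[0,C]$, we have $\operatorname{tr}\Sigma_n\le d(\lambda+nC^2)$. The AM–GM inequality for the eigenvalues then gives

$$
D_n\le(1+nC^2/\lambda)^d. \tag{5}
$$

Note also that $\beta_n$ increases with $n$ and $\beta_n\ge C\sqrt d$.

## B Proof of Lemma 1

*Proof:* Stop the process after the first round $n$ in which the target is reached or $\theta^\ell\notin\mathcal C_n$. Every round up to and including that one uses a value function computed from a set containing $\theta^\ell$. By Lemma 2 below, $y_t\in[0,C]$ in these rounds.

Put $\sigma=C/2$. If each $a_t$ is determined before $h_{t+1}$ is drawn, Hoeffding's lemma shows that

$$
M_n=\exp\Big\{\sigma^{-2}\sum_{t\le n}\big(a_t\eta_t-a_t^2/2\big)\Big\},
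$$

frozen at the stopping time, is a nonnegative supermartingale with $M_0=1$. We use this twice.

First take $a_t=c_{\min}/2$. By Ville's inequality, with probability at least $1-\delta$ we have $M_n<1/\delta$ for all $n$. This rearranges to

$$
\sum_{t\le n}\eta_t<\frac{c_{\min}n}4+\frac{C^2\log(1/\delta)}{2c_{\min}}\le\frac{c_{\min}n}4+\frac{\beta_n^2}{2c_{\min}}.
$$

Next take $a_t=\langle w,\phi_t\rangle$, and average over $w\sim\mathcal N(b,\sigma^2I/\lambda)$ with $b=\theta_0-\theta^\ell$. By Tonelli's theorem, the average is again a supermartingale starting at $1$. Put $z=\lambda b+\sum_{t\le n}\eta_t\phi_t=\Sigma_n(\hat\theta_n-\theta^\ell)$. Completing the square, the average equals

$$
\Big(\frac{\lambda}{2\pi\sigma^2}\Big)^{d/2}\int\exp\frac{2\langle w,z\rangle-\|w\|_{\Sigma_n}^2-\lambda\|b\|_2^2}{2\sigma^2}\,dw
=D_n^{-1/2}\exp\frac{\|\hat\theta_n-\theta^\ell\|_{\Sigma_n}^2-\lambda\|b\|_2^2}{2\sigma^2}.
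$$

With probability at least $1-\delta$, this too stays below $1/\delta$. Using (5) and $\lambda\|b\|_2^2\le d\le C^2d\log4$, we then get

$$
\|\hat\theta_n-\theta^\ell\|_{\Sigma_n}^2\le d+\frac{C^2}{4}\Big(2\log\frac1\delta+d\log\Big(1+\frac{nC^2}\lambda\Big)\Big)\le\beta_n^2 .
$$

This holds at the stopping round as well, so the process is never stopped by $\theta^\ell\notin\mathcal C_n$. A union bound over the two events completes the proof. $\square$

**Lemma 2 (Planning).** *Let $C\ge\max\{C_\star,1\}$, $\theta^\ell\in\mathcal C$ and $0<\xi\le1$. Then $\mathrm{EVI}(\mathcal C,\xi)$ halts, with $0\le V\le C$ and $Q\ge c$. Moreover, for each $(h,x)$ there is $\theta'\in\mathcal C$ such that*

$$
Q(h,x)\ge c(h,x)+\langle\theta',\phi_V(h,x)\rangle-2C\xi .
$$

*Proof:* Each $\theta\in\mathcal B$ defines a probability kernel. So the map $U\mapsto V$ in (3) is a $(1-\xi)$-contraction in the supremum norm, and $U\ge0$ implies $Q\ge c\ge0$. Choosing $\theta=\theta^\ell$ and $x=\pi^\star(h)$, we see from (2) that $0\le U\le V^\star$ implies $V\le V^\star$. Hence all iterates lie in $[0,C]$, and the iteration halts.

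At the last sweep, $(1-\xi)U\ge V-\xi-C\xi\ge V-2C\xi$ pointwise. Average this inequality under the minimizing $\theta'$ in (3). $\square$

## C Proof of Theorem 1

*Proof:* We begin with (b). Work on the event of Lemma 1, and fix an integer $1\le n\le T$.

**Summing over epochs.** The quantities $D_t$ and $1+t/\lambda$ start at $1$ and never decrease, and each completed epoch at least doubles one of them. By (5) and $C\ge1$, the number of epochs meeting the first $n$ rounds is at most

$$
1+(d+1)\log_2(1+nC^2/\lambda)\le K_n:=1+3d\log(1+nC^2\delta_0^2).
$$

Sum Lemma 3 below over these epochs, and add the noise bound in (4). This gives

$$
S_n\le\frac{c_{\min}n}{2}+\Big(10K_n+\frac12\Big)\frac{\beta_n^2}{c_{\min}}.
$$

Every round costs at least $c_{\min}$, so the first term is at most $S_n/2$. Therefore

$$
c_{\min}n\le S_n\le F(n):=\frac{21K_n\beta_n^2}{c_{\min}}. \tag{6}
$$

**Choosing a horizon.** Let $R=Cd/(\delta c_{\min})$ and $L=\log R$, and note that $R\ge\max\{2,C,1/\delta\}$. For $A\ge3$, put

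$$
N=\lceil A(CdL/c_{\min})^2\rceil\le A(RL)^2 .
$$

The logarithms in $K_N$ and $\beta_N$ are $\mathcal O(L\log A)$, so $F(N)=\mathcal O(C^2d^2L^2\log^2A/c_{\min})$. Fix an absolute constant $A$ large enough that $F(N)<c_{\min}N$. Then (6) rules out $T\ge N$. Thus $T<N$, and $S_T\le F(T)\le F(N)$.

With $u=CR\delta_0$ we have $NC^2\delta_0^2\le A(uL)^2$, so

$$
S_T=\mathcal O\Big(\big(1+d\log(1+uL)\big)\cdot L\cdot\frac{C^2d}{c_{\min}}\Big). \tag{7}
$$

To put this in the form (1), let $g=\log(1+u)$. Then $u/(1+u)\le g\le3L$, the second inequality because $u\le R^2$. Using $\log(1+x)\le\sqrt x$,

$$
\log(1+uL)\le\log\big((1+u)(1+Lg)\big)\le g+\sqrt{Lg}\le3\sqrt{Lg}.
$$

Hence (7) is $\mathcal O\big((1+d\sqrt g)L^{1.5}C^2d/c_{\min}\big)$. Since $C=\mathcal O(C_\star)$, this is $\mathcal O(\mathsf B(C\delta_0))$, which proves (b).

For (a), apply (b) to the costs $c/C$. Their lower bound is $c_{\min}/C\le1$, and the teacher's upper bound becomes $1$. Assumption 1 is unaffected, because $\phi_V$ is linear in $V$. Expression (1) is homogeneous of degree one in $(C_\star,c_{\min})$, so the rescaled cost is $\mathcal O(\mathsf B(\delta_0)/C)$. Multiplying by $C$ gives (a). $\square$

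**Lemma 3 (One epoch).** *On the event of Lemma 1, let $s+1,\dots,m$ be the rounds of one epoch that lie among the first $n\le T$ rounds. Then*

$$
\sum_{t=s+1}^{m}\Big(c_t-\eta_t-\frac{c_{\min}}4\Big)\le\frac{10\beta_n^2}{c_{\min}}.
$$

*Proof:* The epoch did not end before round $m$, so $\det\Sigma_{m-1}<2\det\Sigma_s$ and $m-1<2s+\lambda$. The second inequality gives $(m-1-s)\xi\le2$.

A positive semidefinite matrix $M$ with eigenvalues $\mu_i$ satisfies $\det(I+M)=\prod_i(1+\mu_i)\ge1+\operatorname{tr}M$. Taking $M=\Sigma_s^{-1/2}(\Sigma_{m-1}-\Sigma_s)\Sigma_s^{-1/2}$, we get

$$
\sum_{s<t<m}\|\phi_t\|^2_{\Sigma_s^{-1}}=\operatorname{tr}M\le\frac{\det\Sigma_{m-1}}{\det\Sigma_s}-1<1. \tag{8}
$$

The set $\mathcal C_s$ contains $\theta^\ell$ and has diameter at most $2\beta_n$ in the norm $\|\cdot\|_{\Sigma_s}$. This includes $s=0$, where the diameter is at most $2\sqrt d$. So every $\theta'\in\mathcal C_s$ satisfies

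$$
\langle\theta^\ell-\theta',\phi_t\rangle\le2\beta_n\|\phi_t\|_{\Sigma_s^{-1}}\le\frac{c_{\min}}4+\frac{4\beta_n^2}{c_{\min}}\|\phi_t\|^2_{\Sigma_s^{-1}} .
$$

Let $(Q,V)$ be the plan of this epoch. Since $Q(h_t,x_t)=V(h_t)$ and $\langle\theta^\ell,\phi_t\rangle=V(h_{t+1})-\eta_t$, Lemma 2 gives

$$
c_t-\eta_t-\frac{c_{\min}}4\le V(h_t)-V(h_{t+1})+\frac{4\beta_n^2}{c_{\min}}\|\phi_t\|^2_{\Sigma_s^{-1}}+2C\xi .
$$

Sum this over $s<t<m$. For the last round, use $c_m-\eta_m\le V(h_m)+C$, which follows from $Q\ge c$ and $0\le V\le C$. The values telescope, and by (8) the total is at most

$$
V(h_{s+1})+C+\frac{4\beta_n^2}{c_{\min}}+4C\le6C+\frac{4\beta_n^2}{c_{\min}}\le\frac{10\beta_n^2}{c_{\min}},
$$

where the last step uses $c_{\min}\le C\le\beta_n$. $\square$

## D Additional Theorems and Lemmas

**Lemma 4 (Hoeffding, 1963).** *If $Y$ takes values in $[0,C]$, then $\mathbb E\,e^{r(Y-\mathbb EY)}\le e^{r^2C^2/8}$ for every real $r$.*

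**Lemma 5 (Ville, 1939).** *If $(M_n)_{n\ge0}$ is a nonnegative supermartingale with $M_0=1$, then $\Pr(M_n\ge1/\delta\text{ for some }n)\le\delta$ for every $\delta>0$.*
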